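# Physics-informed Losses for the Burgers–Hopf Equation: The Sampling Box and Its Sharp Error Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a small physics-informed loss guarantees for the Hopf functional equation of Burgers turbulence. Neural solvers enforce this equation only on a box $|a_k|\le r_k$ of test-function coefficients, with no boundary data. This is harmless when advection is dropped. With advection, an arbitrarily small loss is compatible with any mean velocity and any covariance. We therefore restrict the model to generating functionals of probability laws with bounded energy. For these, the supremum loss controls the error uniformly in the number of modes if and only if $\inf_k kr_k>0$. When this condition holds, we find the worst-case error at loss $\epsilon$ in the limit of many modes:
$$\exp\Big(-(\kappa+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big).$$
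The constant $\kappa$ is determined by complex zeros of the Cole–Hopf function, and $\kappa\sim4\pi/\mathrm{Re}$ at large Reynolds number. The same constant is the exact convergence exponent of realizable moment closures.

## 1 Introduction

The Hopf equation [1] is a linear functional differential equation (FDE) for the generating functional of a random velocity field. The derivatives of its solution at the zero test function are the velocity moments. The cylindrical approximation [2, 3] keeps $m$ coefficients of the test function and gives a PDE on $\mathbb R^m$.

Miyagawa and Yokota [4] solve such PDEs with physics-informed neural networks (PINNs). For the Burgers–Hopf equation (BHE), they drop the advection term and sample the coefficients from a small box whose sides decay quadratically in $k$. They argue that this sampling loses nothing, since only a neighborhood of zero is of interest.

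However, a method that works near zero can succeed only if the equation near zero determines the solution there. With advection, the equation has second order in the coefficients, and nothing is prescribed on the boundary of the box. This leads to our question: *what does the full BHE, enforced up to a small loss on such a box, say about the flow?*

We answer it in three parts.

1. For unconstrained models, the loss controls a moment exactly when the moment hierarchy closes on it. No first or second moment has this property (Thm. 3.1).
2. Positivity and an energy bound do not give control uniformly in $m$ if $\inf_k kr_k=0$. High modes can then carry a Reynolds stress that the loss does not see (Thm. 3.2).
3. If $\inf_k kr_k>0$, they do give uniform control. We prove matching upper and lower bounds at every Reynolds number (Thm. 3.3).

## 2 Related Work

The convergence theorems in [3, 4] concern exact solutions of the approximated equation. General PINN error bounds [5, 6] take uniqueness or a stability estimate as an input. To our knowledge, stability of a Hopf equation restricted to a box has not been studied. We show that, with advection, no Hölder estimate holds uniformly in $m$.

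Non-uniqueness for unclosed moment hierarchies is discussed in [7]. Fursikov [8] proved uniqueness for the infinite Navier–Stokes hierarchy in a suitable class. The closest quantitative result is that of Fursikov and Imanuvilov [9], who proved exponential convergence of a closure scheme at large Reynolds numbers. Henrion et al. [10] proved convergence of moment relaxations for nonlinear PDEs. For Burgers flow, Cor. 4.1 gives the exact exponent over all realizable closures, with its dependence on the Reynolds number.

Several of our tools have precedents. Pandita et al. [11] use Cole–Hopf zeros to find the radius of convergence of the Carleman series for sinusoidal data. Inscribed ellipses are a standard device in Bernstein–Walsh theory [12]. Noise-dependent truncation is used to extrapolate entire functions [13]. Producing a prescribed stress with fast oscillations is the basic step of convex integration [14].

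## 3 Proposed Approach

Let $H$ be the real mean-zero subspace of $L^2(\mathbb R/\mathbb Z)$, and write $\|u\|_s=\|(-\partial_x^2)^{s/2}u\|$. We use the basis
$$\phi_{2j-1}=\sqrt2\sin2\pi jx,\qquad \phi_{2j}=\sqrt2\cos2\pi jx.$$
Let $P_m$ be the projection onto $D_m=\operatorname{span}\{\phi_1,\dots,\phi_m\}$. All truncation degrees are even. We identify $a\in\mathbb R^m$ with $\theta=\sum a_k\phi_k$.

Let $S_t$ be the flow of $\partial_tu+uu'=u''$. Fix $T,V>0$ and put $K=\{u\in H:\|u\|\le V\}$. Length and viscosity equal one, so $V$ is the Reynolds number. For a probability law $\mu_0$ on $K$, the functional $\Phi([\theta],t)=\int e^{(\theta,S_tu)}d\mu_0$ solves the real form of the full BHE:
$$\partial_t\Phi=\int\theta(x)\Big(\partial_x^2\frac{\delta\Phi}{\delta\theta(x)}-\frac12\partial_x\frac{\delta^2\Phi}{\delta\theta(x)^2}\Big)dx .$$

Let $b(u)=u''-P_m(uu')$ be the Galerkin vector field on $D_m$, with flow $S^m_t$ and generator $L=b\cdot\nabla$. This flow does not increase $\|u\|$. The cylindrical approximation of the BHE is $\mathcal Pf=0$, where
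$$\mathcal Pf=\partial_tf-\sum_{k\le m}a_k\,b_k(\nabla_a)f .$$
For any differentiable path $u(t)$ in $D_m$,
$$\mathcal Pe^{(\theta,u(t))}=(\theta,\partial_tu-b(u))\,e^{(\theta,u(t))}.\tag{1}$$

Given ranges $r_1\ge r_2\ge\dots>0$, the sampling box is $Q_m=\{a:|a_k|\le r_k\}$. The loss is
$$J_m(f)=\sup_{Q_m}|f(\cdot,0)-\Phi(\cdot,0)|+\sup_{Q_m\times[0,T]}|\mathcal Pf| .$$

### 3.1 Step 1: Restricting the Model

For a polynomial $g$ on $D_m$, the model $f$ predicts the moment $g(\nabla_a)f(0,T)$. We call $g$ *controlled* if there are $C$ and $n$ such that
$$|g(\nabla_a)h(0,T)|\le C\|\mathcal Ph\|_{C^n(Q_m\times[0,T])}$$
for all smooth $h$ with $h(\cdot,0)=0$. We say that $g$ *closes* if $g,Lg,L^2g,\dots$ span a finite-dimensional space.

**Theorem 3.1 (Unconstrained models).**

(i) A polynomial is controlled if and only if it closes.

(ii) For $m\ge4$, no nonconstant polynomial of degree at most two closes.

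(iii) Let $m\ge4$. For any $n$, any $\epsilon>0$, any vector $v$ and any symmetric matrix $\Sigma$, there is a smooth $f$ with exact initial values and
$$f(0,t)=1,\quad\|\mathcal Pf\|_{C^n}\le\epsilon,\quad\nabla f(0,T)=v,\quad\nabla^2f(0,T)=\Sigma .$$

The proof is in App. B.1. Enlarging the box or adding derivatives of the residual to the loss therefore does not help.

We instead constrain the model. Call $f$ *realizable* if it is $C^1$ in $t$ and
$$f(a,t)=\int e^{(\theta,u)}d\nu_t(u)$$
for probability laws $\nu_t$ on $K\cap D_m$. An example is the network $\sum_jw_j(t)e^{(\theta,u_j(t))}$ with softmax weights and $\|u_j(t)\|\le V$.

Fix a real entire function $F$ with $F'(0)\ne0$, and define
$$\operatorname{Err}(f)=\sup_{\tau\le T,\ \|\psi\|_2\le1}\Big|\int F((\psi,u))\,d\nu_\tau-\int F((\psi,S_\tau u))\,d\mu_0\Big| .$$
For $F(z)=e^z$ this is the error in the functional. For $F(z)=z$ it is the $H^{-2}$ error in the mean velocity. Let $\mathcal E_m(\epsilon)$ be the supremum of $\operatorname{Err}(f)$ over all $\mu_0$ on $K$ and all realizable $f$ with $J_m(f)\le\epsilon$.

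### 3.2 Step 2: Choosing the Sampling Range

If the box narrows too quickly, realizable models can follow paths unrelated to the Burgers equation.

**Theorem 3.2 (Hidden Reynolds stress).** Let $v:[0,T]\to D_d$ be smooth and let $\mu_0=\delta_{v(0)}$. Let $\sigma$ be the mean-zero primitive of $\partial_tv+vv'-v''$, and assume
$$\sup_t\|v\|^2+2\sup_{x,t}|\sigma|<V^2.$$
For $n>d$ and $m\ge2(n+d)$, there is a realizable $f$ with mean velocity $v(t)$ and
$$J_m(f)\le C(nr_n)^2,$$
where $C$ is independent of $n$ and $m$. Consequently, if $\inf_kkr_k=0$, there is $c>0$ such that $\liminf_m\mathcal E_m(\epsilon)\ge c$ for every $\epsilon>0$.

The proof is in App. B.2.

For the converse, let $U$ denote the mean-zero primitive of $u$, and put
$$Z_t(\cdot\,;u)=e^{t\partial_x^2}e^{-U/2}.$$
This is defined for complex $u$. For real $u$, the Cole–Hopf formula [15] reads $S_tu=-2Z_t'/Z_t$. An *ellipse in $K$* is a curve $u(\varphi)=p\cos\varphi+q\sin\varphi$ that lies in $K$ for real $\varphi$. Define
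$$\kappa=\inf\{|\operatorname{Im}\varphi|:\ Z_t(x;u(\varphi))=0\text{ for some ellipse in }K,\ \text{some }t\le T\text{ and some }x\}.$$
This number depends only on $V$ and $T$. Write $\ell(\epsilon)=\log(1/\epsilon)/\log\log(1/\epsilon)$. Our main result is the following.

**Theorem 3.3 (Sharp error guarantee).** Suppose $\rho:=\inf_kkr_k>0$. For every $\delta>0$ there are $C,m_0,\epsilon_0$ such that, for $m\ge m_0$ and $0<\epsilon\le\epsilon_0$,
$$e^{-(\kappa+\delta)\ell(\epsilon)}-Cm^{-1/2}\ \le\ \mathcal E_m(\epsilon)\ \le\ e^{-(\kappa-\delta)\ell(\epsilon)}+Cm^{-1/2}.\tag{2}$$
The lower bound holds even among models with exact initial values. Moreover,
$$\operatorname{arsinh}(4\pi/V)\le\kappa<\infty,\qquad\lim_{V\to\infty}V\kappa=4\pi\quad\text{for every }T>0.\tag{3}$$

We prove (3) in App. A.3 and (2) in App. C. The upper bound does not use $F'(0)\neq0$, so it also covers higher moments.

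The proof shows that a loss $\epsilon$ enforces the moment equations up to order about $\ell(\epsilon)$. Each further order reduces the error by a factor $e^{-\kappa}$. The condition $\rho>0$ lets the loss detect the dissipation of energy at high frequencies.

## 4 Applications

### 4.1 Result: Quadratically Decaying Ranges

Without advection, the cylindrical equation has first order, and its backward characteristics $e^{t\partial_x^2}\theta$ stay in $Q_m$. Integrating along them gives $\sup|f-\Phi|\le(1+T)J_m(f)$ on any box. The choice of box in [4] is thus sound for the equation solved there.

With advection and $r_k\asymp k^{-2}$, take $v=\eta t\phi_1$ in Thm. 3.2, with $\eta$ small and fixed. The true fluid stays at rest. The model develops the mean flow $\eta t\phi_1$, although its loss is $O(m^{-2})$.

### 4.2 Result: Moment Closure

Write $\nu(g)=\int g\,d\nu$, and define the defect in the moment equation for $g$ by
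$$\Delta_t(g)=\nu_t(g)-\mu_0(g\circ P_m)-\int_0^t\nu_s(Lg)\,ds .$$

**Corollary 4.1 (Exact rate of realizable closures).** Consider all $\mu_0$ on $K$ and all realizable models with $\Delta_t(g)=0$ whenever $t\le T$ and $\deg g\le n$. For large $n$ and $m$, their worst-case error obeys (2) with $n$ in place of $\ell(\epsilon)$.

The proof is in App. C.4. At large Reynolds number, each factor $e$ of accuracy asymptotically costs about $V/4\pi$ further orders of moments.

## 5 Limitations

The upper bound in (2) uses the supremum loss, and we do not prove it for averaged or sampled losses. The negative results carry over to those losses, since the supremum dominates them.

The initial law must have bounded energy, so Gaussian laws must first be conditioned on a ball, and white noise is not covered. The threshold $\epsilon_0$ is not explicit, and we do not claim that $m^{-1/2}$ is optimal. Thm. 3.1 gives arbitrarily small loss, but does not assert zero loss or positivity of $f$. We do not analyze which model an optimizer selects.

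# Appendix

## A Theoretical Background

The pairing $(\cdot,\cdot)$ is extended bilinearly to complex functions. In Apps. A and C, constants may depend on $V,T,F,\rho,r_1$ and on auxiliary parameters fixed in terms of $\delta$. They do not depend on $m,M,n,N,\epsilon,\psi,\tau$ or the laws.

### A.1 Classical Facts

**(F1) Fejér–Riesz.** A positive trigonometric polynomial $R$ of degree at most $d$ equals $|A|^2$, where $A$ has frequencies in $[0,d]$. One may take $A=\exp(c_0/2+\sum_{j>0}c_je^{2\pi ijx})$, where $c_j$ are the Fourier coefficients of $\log R$.

**(F2) Polynomials on a ball.** Let a polynomial of degree $n$ be bounded by $1$ on a fixed ball about the origin in $\mathbb R^d$. Its gradient there is at most $Cn^2$ [16]. The moduli of its coefficients sum to at most $C^{n+1}$, as one sees by Chebyshev expansion on an inscribed cube.

**(F3) Zonal kernels** [17]. Projection onto spherical harmonics of degree $l$ on $\mathbb S^d$ has kernel $Y_l(\omega\cdot\xi)$. Here $Y_l$ is a polynomial of degree $l$, and $|Y_l|\le C(1+l)^{d-1}$ on $[-1,1]$. This projection annihilates polynomials of degree less than $l$.

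### A.2 The Backward Equation

Fix $0<s<\kappa$. Let $K_s\supset K$ be the set of points $u(\varphi)$ with $|\operatorname{Im}\varphi|\le s$, over all ellipses in $K$. For $t\le\tau\le T$ and $\|\psi\|_2\le1$, put
$$G_t(u)=F((\psi,S_{\tau-t}u)).$$

**Lemma A.1.** There is an even $d$, independent of $\psi$ and $\tau$, such that $G_t$ extends holomorphically to a neighborhood of
$$\Omega=K_s+\{w\in H_{\mathbb C}:P_dw=0,\ \|w\|\le e^sV\}.$$
On $\Omega$ the extension is $C^1$ in $t$, and $\gamma=\nabla G_t(u)$ satisfies
$$|G|+|\partial_tG|+\|\gamma\|_2\le C,\qquad\partial_tG+(\gamma'',u)+\tfrac12(\gamma',u^2)=0.\tag{4}$$

*Proof.* The set $K_s$ is weakly compact, and weak convergence of $u$ implies uniform convergence of $U$. Hence $|Z_t(x;u)|$ attains its minimum over $u\in K_s$, $x$ and $t\le T$. The minimum is positive because $s<\kappa$.

If $P_dw=0$, the primitive $W$ of $w$ satisfies $\|W\|_{L^\infty}\le d^{-1/2}\|w\|$. So for large $d$ we have $|Z|\ge c>0$ on a uniform neighborhood of $\Omega$. That neighborhood is star-shaped about $0$, so $\log Z$ is defined by continuation along rays. This extends
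$$\Lambda_t(u):=(\psi,S_tu)=2(\psi',\log Z_t),\qquad\partial_t\Lambda_t=-2\big((\psi'/Z_t)',Z_t'\big).\tag{5}$$

Put $Y=e^{t\partial_x^2}(\psi'/Z_t)$ and $\varrho=Z_0Y$. Then $\int\varrho=\int\psi'=0$, and the variation of $\Lambda_t$ is $-(\varrho,\delta U)$. Thus $(\nabla\Lambda_t)'=\varrho$.

The space $H^1$ is an algebra on which the heat semigroup is contractive and strongly continuous. Therefore $Z_t$, $1/Z_t$ and $\varrho$ are bounded in $H^1$ and continuous in $t$. This gives the bounds in (4). Since $Z_0'=-uZ_0/2$,
$$(\varrho',u)+\tfrac12(\varrho,u^2)=(Y',uZ_0)=-2(Y',Z_0')=\partial_t\Lambda_t .$$
The chain rule for $G_t=F(\Lambda_{\tau-t})$ gives the equation in (4). ∎

### A.3 Proof of Eq. (3)

On an ellipse in $K$, we have $\operatorname{Im}u(\alpha+is)=u(\alpha+\pi/2)\sinh s$. The oscillation of a periodic function is at most half the $L^1$ norm of its derivative. So the phase of $e^{-U/2}$ varies by at most $V\sinh|s|/4$. If this is less than $\pi$, all values of $e^{-U/2}$ lie in one open half-plane whose boundary passes through $0$, and $Z_t\ne0$. Hence $\sinh\kappa\ge4\pi/V$.

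Conversely, fix $\beta\in(\pi/2,\pi)$. Let $\Theta$ be a triangle wave with range $[-\beta,\beta]$, so that $\Theta(x+\frac12)=-\Theta(x)$ and $|\Theta'|=4\beta$. The function $\cos\Theta$ is $\frac12$-periodic and changes sign. Hence some smooth, positive, $\frac12$-periodic weight $\omega$ has $\int\omega\cos\Theta=0$. By symmetry, $\int\omega\sin\Theta=0$ as well.

Let $\Gamma>0$ be the periodic heat kernel at time $T$, and set $p_0=-2(\log(\omega/\Gamma))'$ and $q_0=2\Theta'$. Then $Z_T(0;p_0+iq_0)$ is a multiple of $\int\omega e^{-i\Theta}=0$.

The ellipse with $p=p_0/\cosh s$ and $q=q_0/\sinh s$ has $u(is)=p_0+iq_0$. It lies in $K$ if
$$\frac{\|p_0\|^2}{\cosh^2s}+\frac{64\beta^2}{\sinh^2s}\le V^2 .$$
For fixed $V$, this holds for large $s$, so $\kappa<\infty$. For $c>8\beta$ and large $V$, it holds with $\sinh s=c/V$. Letting $c\downarrow8\beta$ and $\beta\downarrow\pi/2$ gives $\limsup V\kappa\le4\pi$. ∎

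## B Proofs I: When the Loss Does Not Control the Error

### B.1 Proof of Theorem 3.1

**(i)** For a polynomial $g$, put $h_g(t)=g(\nabla)h(0,t)$. Leibniz's rule gives
$$\partial_th_g=h_{Lg}+g(\nabla)(\mathcal Ph)(0,t).$$
If $g$ closes, these equations form a finite linear ODE system with zero initial data. Hence $g$ is controlled.

Conversely, let $g$ be controlled. By Hahn–Banach, there is a bounded functional $\mathcal T$ on $C^n(Q_m\times[0,T])$ such that $\mathcal T(\mathcal Ph)=h_g(T)$ whenever $h(\cdot,0)=0$. For smooth $\chi(t)$, define the entire function $E(u)=\mathcal T(\chi(t)e^{(\theta,u)})$. It satisfies
$$|E(u)|\le C(1+\|u\|)^ne^{C\|\operatorname{Re}u\|}.$$

For real $u$, take $h=\int_0^t\chi(s)\exp(\theta,S^m_{t-s}u)\,ds$. By (1), $\mathcal Ph=\chi(t)e^{(\theta,u)}$. Therefore
$$E(u)=\int_0^T\chi(s)\,g(S^m_{T-s}u)\,ds=O\big((1+\|u\|)^{\deg g}\big).$$

So $\zeta\mapsto E(\zeta u)$ has exponential type and grows polynomially on both axes. By Phragmén–Lindelöf in each quadrant, it is a polynomial. Its degree is at most $\deg g$, by the bound on the real axis. This holds for every real $u$, so $E$ itself is a polynomial of degree at most $\deg g$.

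The space of such polynomials is closed under pointwise limits. Concentrating $\chi$ at a point shows that it contains $g\circ S_t^m$ for all $t\le T$. Differentiating at $t=0$ gives
$$\deg L^jg\le\deg g\quad\text{for all }j.\tag{6}$$
Thus $g$ closes.

**(ii)** Write $u=\sum_{j\in I}z_je^{2\pi ijx}$, where $I=\{\pm1,\dots,\pm N\}$ and $N=m/2\ge2$. All summation indices below lie in $I$. We have $L=A+B$, where the derivations $A$ and $B$ are given by
$$Az_j=-4\pi^2j^2z_j,\qquad Bz_j=-\pi ij\sum_{p+q=j}z_pz_q .$$
Each $Bz_j$ is nonzero and does not involve $z_j$.

Suppose the claim fails. By (i) and (6), the space of complex polynomials with $g(0)=0$ and $\deg L^jg\le2$ for all $j\ge0$ is nonzero. It is invariant under $L$ and under translations in $x$, which commute with $L$. So it contains a joint eigenvector, which has the form
$$g=\beta z_w+g_2,\qquad g_2=\sum_{j+l=w}c_{jl}z_jz_l,\qquad Lg=-\lambda g,$$
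with $\beta=0$ if $w\notin I$. Comparing degrees gives
$$Bg_2=0,\qquad(A+\lambda)g_2=-\beta Bz_w,\qquad\beta(\lambda-4\pi^2w^2)=0 .$$

If $\beta=0$, both $j+l$ and $j^2+l^2$ are fixed, so $g_2$ is a multiple of one monomial $z_jz_l$. Then $Bg_2=0$ forces $z_j$ to divide $Bz_j$, which is impossible.

If $\beta\ne0$, then $(A+\lambda)z_jz_l=8\pi^2jl\,z_jz_l$. Hence $g_2$ is a nonzero multiple of $\sum_{j+l=w}z_jz_l/(jl)$, and $Bg_2$ is a nonzero multiple of
$$\sum_{j+l=w}\frac{z_j}{j}\sum_{p+q=l}z_pz_q .$$
By symmetry, assume $w>0$. Put $k=N$ if $w<N$, and $k=1$ if $w=N$. The monomial $z_wz_kz_{-k}$ arises only from $j=k$, because $0\notin I$ and $w+k\notin I$. Its coefficient is $2/k$, which contradicts $Bg_2=0$.

**(iii)** Consider the pairs $(\nabla h(0,T),\nabla^2h(0,T))$ for real smooth $h$ with $h(\cdot,0)=0$ and $\|\mathcal Ph\|_{C^n}\le\epsilon/2$. They form a symmetric convex subset of a finite-dimensional space. By (i) and (ii), no nonzero linear functional is bounded on this set, so it is the whole space.

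Replacing $h$ by $h-h(0,t)$ preserves the pair and subtracts $(\mathcal Ph)(0,t)$ from the residual. Adding the exact solution $\int\exp(\theta,S_t^mP_mu)\,d\mu_0$ to a suitable such $h$ gives $f$. ∎

### B.2 Proof of Theorem 3.2

Choose $c_0>2\sup|\sigma|$ with $\sup\|v\|^2+c_0\le V^2$. By (F1), $R:=c_0-2\sigma=|A|^2$, where $A$ is smooth in $t$ and has frequencies in $[0,d]$. Let $\omega$ be a uniformly random cube root of unity, and put
$$w=\sqrt2\operatorname{Re}(\omega Ae^{2\pi inx}),\qquad u=v+w,\qquad f=\mathbb E\,e^{(\theta,u)} .$$
Then $\mathbb Ew=0$, $\mathbb Ew^2=R$, $u\in D_m$ and $\|u\|^2=\|v\|^2+c_0$. So $f$ is realizable, with mean velocity $v$.

Since $R'/2=-\sigma'$,
$$\xi:=\partial_tu+uu'-u''=\partial_tw-w''+(vw)'+\tfrac12(w^2-R)' .$$
Thus $\mathbb E\xi=0$. Both $w$ and $\xi$ involve a bounded number of basis functions, all with index at least $n$. Their coefficients are $O(1)$ and $O(n^2)$, respectively.

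On $Q_m$ we therefore have $(\theta,w)=O(r_n)$ and $(\theta,\xi)=O(n^2r_n)$. By (1),
$$\mathcal Pf=e^{(\theta,v)}\,\mathbb E\big[(e^{(\theta,w)}-1)(\theta,\xi)\big]=O(n^2r_n^2).$$
The initial mismatch is $O(r_n^2)$, because $\mathbb Ew=0$.

For the last assertion, take $v=\eta t\phi_1$ with $\eta>0$ small, and choose $n$ with $C(nr_n)^2\le\epsilon$. The true solution is zero. Testing with $\psi=\phi_1/4\pi^2$ gives
$$\operatorname{Err}(f)\ge\sup_{t\le T}|F(\eta t/4\pi^2)-F(0)|>0.\qquad∎$$

## C Proofs II: The Sharp Error Guarantee

Let $f$ be realizable with $J_m(f)\le\epsilon$, and let $M\le m$ be even. Integrating the residual in time gives
$$|\Delta_t(e^{(\theta,\cdot)})|\le(1+T)\epsilon\qquad(\theta\in Q_m).\tag{7}$$
For $\gamma=\nabla g(u)$ and $u\in K\cap D_m$, we have
$$Lg=(\gamma'',u)+\tfrac12(\gamma',u^2),\qquad|Lg|\le C\|\gamma\|_2.\tag{8}$$
Functions on $D_M$ are regarded as functions on $H$ by composition with $P_M$.

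### C.1 What the Loss Enforces

**Lemma C.1 (Energy in high modes).**
$$\int_0^T\nu_t(\|u-P_Mu\|^2)\,dt\le C(\epsilon+1/M).$$

*Proof.* Write $u_k=(u,\phi_k)$. Average (7) over all signs in $\theta=\sum_{M<k\le m}\pm(\rho/k)\phi_k$. This gives $|\Delta_T(g)|\le(1+T)\epsilon$ for
$$g(u)=\prod_{M<k\le m}\cosh(\rho u_k/k).$$
On $K$ we have $1\le g\le1+CM^{-2}$.

Next, $b_k(u)=-\lambda_ku_k+\frac12(\phi_k',u^2)$, where $\lambda_k\ge\pi^2k^2$ and $|(\phi_k',u^2)|\le Ck$. For $|x|\le\rho V$ we have $x\tanh x\ge cx^2$ and $|\tanh x|\le|x|$. Hence
$$\frac{Lg}{g}=\sum_{M<k\le m}\frac\rho k\tanh\Big(\frac{\rho u_k}{k}\Big)b_k(u)\le\sum_{M<k\le m}\Big(-cu_k^2+\frac{C|u_k|}{k}\Big).$$
Young's inequality gives $Lg\le-c\|u-P_Mu\|^2+C/M$. Insert this into
$$-\int_0^T\nu_t(Lg)\,dt=\Delta_T(g)-\nu_T(g)+\mu_0(g)\le C(\epsilon+M^{-2}).\qquad∎$$

Call $\theta\in D_M$ *admissible* if $|a_k|\le\rho/k$ for all $k$. For a homogeneous polynomial $g$ of degree $j$ on $D_M$, let $[g]$ be the infimum of $\sum_\alpha|c_\alpha|$ over representations
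$$g(u)=\sum_\alpha c_\alpha(\theta_{\alpha1},u)\cdots(\theta_{\alpha j},u)$$
with admissible $\theta_{\alpha1},\dots,\theta_{\alpha j}$. For a general polynomial, sum over its homogeneous parts. This defines a submultiplicative norm.

**Lemma C.2 (Moment equations).** If $N\ge1$, $N!\le1/\epsilon$ and $\deg g\le n\le N$, then
$$|\Delta_t(g)|\le M^2C^N\frac{n!}{N!}[g].$$

*Proof.* For admissible $\theta$, put $e_j=\Delta_t((\theta,\cdot)^j)$. Since $\|\theta\|\le2\rho$ and $\|\theta\|_2\le CM^2$, Eq. (8) gives $|e_j|\le M^2C^j$.

Apply (7) to $\zeta\theta$ with $\zeta\in[-1,1]$, and bound the Taylor tail:
$$\Big|\sum_{j\le N}\frac{e_j\zeta^j}{j!}\Big|\le(1+T)\epsilon+M^2\sum_{j>N}\frac{C^j}{j!}\le\frac{M^2C_1^N}{N!}.$$
By (F2), $|e_j|\le M^2C_2^N\,j!/N!$ for $j\le N$.

The admissible set is convex and symmetric. Polarization therefore writes a product of $j$ admissible forms as a combination of $j$-th powers of admissible forms, with total weight $j^j/j!\le e^j$. The lemma follows. ∎

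### C.2 Upper Bound

Fix $s<\kappa$, take $d$ and $G$ from Lem. A.1, and let $M\ge d$. For functions on $(K\cap D_M)\times[0,\tau]$, set
$$\|g\|_*=\sup\big(|g|+|\partial_tg|+\|P_M\nabla g\|_2\big).$$

**Lemma C.3 (Polynomial approximation, uniformly in $M$).** For each $n\ge1$ there are polynomials $p_t$ on $D_M$, of degree at most $n$ and $C^1$ in $t$, such that
$$\|G-p\|_*\le Cn^{d+2}e^{-sn},\qquad[p_t]+[\partial_tp_t]\le M^2C^n .$$

*Proof.* Split $u=v+w$, with $v=P_du$ and $w=(P_M-P_d)u$.

*Expansion in $w$.* Write $G_t(v+\zeta w)=\sum_j\zeta^jG^j_t(v,w)$. For $v\in K_s$ and $\|w\|\le V$, Cauchy's estimate on $|\zeta|=e^s$ and (4) give
$$|G^j|+|\partial_tG^j|+\|\nabla_wG^j\|_2\le Ce^{-sj}.\tag{9}$$

*Expansion in $v$.* Lift a function $g$ on $K\cap D_d$ to $\mathbb S^d$ by setting $v=V(\omega_1,\dots,\omega_d)$. Its harmonic component $\Pi_lg$ of degree $l$ is even in $\omega_{d+1}$. Symmetrizing the kernel in (F3) and using $\omega_{d+1}^2=1-\|v\|^2/V^2$ gives
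$$\Pi_lg(v)=\int_{\mathbb S^d}k_l(v,\xi)\,g(V\xi_1,\dots,V\xi_d)\,d\xi .$$
Here $k_l(\cdot,\xi)$ is a polynomial of degree at most $l$, bounded by $C(1+l)^{d-1}$ on the ball.

Suppose that $g$, scalar or Hilbert-space valued, extends holomorphically to $|\operatorname{Im}\varphi|\le s$ along every ellipse in $K\cap D_d$, with bound $1$. Fix $\omega$, and average the lift of $g$ over the points at angle $\varphi$ from $\omega$. Great circles project to ellipses, so this average is even, periodic, holomorphic and bounded by $1$ in the strip.

Its cosine series, cut off before order $l$, approximates it within $Ce^{-sl}$ on the real axis. The truncated series is a polynomial of degree less than $l$ in $\cos\varphi=\omega\cdot\xi$. By (F3),
$$\|\Pi_lg\|\le C(1+l)^{d-1}e^{-sl}.$$

Apply this to the three functions in (9), and use (F2) for the gradient in $v$. We obtain
$$\|\Pi_lG^j\|_*\le C(1+l)^{d+1}e^{-s(l+j)} .$$
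By completeness of spherical harmonics, the double series sums to $G$. So $p=\sum_{l+j\le n}\Pi_lG^j$ satisfies the first estimate.

*Size of the coefficients.* Work in the Banach algebra of power series $\sum_jg_j$ on $D_M$, with norm $\sum_j(\rho/2)^j[g_j]$. Let $W$ be the mean-zero primitive of $w$. The primitive of $\phi_k$ is bounded by $1/k$, so, as linear forms in $u$,
$$[W(y)]\le1/\rho,\qquad[w(y)]\le2M/\rho .$$
Thus $e^{-W(y)/2}-1$ has norm at most $e^{1/4}-1<1/2$.

For real $v\in K\cap D_d$, the ratio $Z_t(x;v+w)/Z_t(x;v)$ is an average of $e^{-W(y)/2}$ against a probability measure in $y$. Hence $\log Z_t$ and $1/Z_t$ have bounded norm. Also $Z_t'=-\frac12e^{t\partial_x^2}((v+w)Z_0)$ has norm at most $CM$.

Since $F$ is entire, (5) now gives
$$[G^j_t(v,\cdot)]+[\partial_tG^j_t(v,\cdot)]\le CM^2(2/\rho)^j .$$
By (F2), $[k_l(\cdot,\xi)]\le C^{l+1}$. Multiplying, integrating in $\xi$ and summing over $l+j\le n$ proves the second estimate. ∎

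**Proof of the upper bound in (2).** Define
$$\mathcal R(g)=\nu_\tau(g_\tau)-\mu_0(g_0)-\int_0^\tau\nu_t\big((\partial_t+L)g_t\big)\,dt .$$
By (8) and Fubini's theorem,
$$|\mathcal R(g)|\le C\|g\|_*,\qquad\mathcal R(g)=\Delta_\tau(g_\tau)-\int_0^\tau\Delta_t(\partial_tg_t)\,dt.\tag{10}$$

Put $y=P_Mu$ and $\gamma=\nabla G_t(y)$. Eqs. (4) and (8) give
$$(\partial_t+L)(G\circ P_M)(u)=\tfrac12(P_M\gamma',u^2-y^2)-\tfrac12(\gamma'-P_M\gamma',y^2).$$
We have $\|P_M\gamma'\|_{L^\infty}\le C$ and $\|\gamma'-P_M\gamma'\|_{L^\infty}\le CM^{-1/2}$. So the right side has modulus at most $C(\|u-P_Mu\|+M^{-1/2})$. Eq. (4) also gives $|G_t(u)-G_t(P_Mu)|\le CM^{-2}$ on $K$.

Split $G\circ P_M$ into $p$ and the remainder. By (10) and Lem. C.3,
$$|\nu_\tau(G_\tau)-\mu_0(G_0)|\le|\mathcal R(p)|+C\Big(n^{d+2}e^{-sn}+M^{-1/2}+\int_0^T\nu_t(\|u-P_Mu\|)\,dt\Big).\tag{11}$$
The left side is the quantity that defines $\operatorname{Err}(f)$. Applying (10) and Lems. C.1–C.3, we get
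$$\operatorname{Err}(f)\le M^4C^N\frac{n!}{N!}+C\big(n^{d+2}e^{-sn}+M^{-1/2}+\epsilon^{1/2}\big).$$

Let $N$ be the largest integer with $N!\le1/\epsilon$, so that $N\sim\ell(\epsilon)$. For small $\eta>0$, choose
$$n=\lfloor(1-\eta)N\rfloor,\qquad M=\min\{m,\,2\lceil e^{2\kappa N}\rceil\}.$$
Then $M\ge d$ for $m\ge d$ and small $\epsilon$. Also $M^4C^N=e^{O(N)}$ and $n!/N!\le n^{-\eta N}$. Hence the first term and $\epsilon^{1/2}$ both decay faster than any exponential in $N$. Finally, $M^{-1/2}\le m^{-1/2}+e^{-\kappa N}$. Taking $s(1-\eta)>\kappa-\delta$ completes the proof. ∎

The Galerkin evolution of any initial law on $K$ has zero loss. Letting $\epsilon\to0$ therefore shows that
$$\text{its error is at most }Cm^{-1/2}.\tag{12}$$

### C.3 Lower Bound

**Choice of the ellipse.** Fix $0<\eta<\kappa$. For some ellipse in $K$, some $t_0\in(0,T]$ and some $x$, the function $\varphi\mapsto Z_{t_0}(x;u(\varphi))$ has a zero with $|\operatorname{Im}\varphi|<\kappa+\eta$. It is positive on the real axis. By Hurwitz's theorem, such a zero persists when the ellipse is projected onto $D_{d_1}$ for large $d_1$. Fix the projected ellipse and take $m\ge d_1$.

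Let $s_0\in[\kappa,\kappa+\eta)$ be the least value of $|\operatorname{Im}\varphi|$ among all its zeros $(x,\varphi)$ at time $t_0$. By compactness and conjugation, it is attained at some $(x_0,\varphi_0)$ with $\operatorname{Im}\varphi_0=-s_0$.

**A large Fourier coefficient.** The function
$$y(\varphi)=S_{t_0}u(\varphi)=\sum_ny_ne^{in\varphi}$$
is holomorphic with values in $H^2$ for $|\operatorname{Im}\varphi|<s_0$. Hence $\|y_n\|_2\le Ce^{-(s_0-\eta)n}$ for $n\ge0$.

The heat semigroup is injective, so $Z_{t_0}(x_1;u(\varphi_0))\ne0$ for some $x_1$. Consider
$$h=\partial_\varphi\int_{x_1}^{x_0}y\,dx=2\frac{\partial_\varphi Z_{t_0}}{Z_{t_0}}(x_1)-2\frac{\partial_\varphi Z_{t_0}}{Z_{t_0}}(x_0).$$
As a function of $\zeta=e^{i\varphi}$, it is meromorphic on $\mathbb C\setminus\{0\}$ and has a simple pole at $\zeta_0=e^{i\varphi_0}$. Its Laurent coefficients on the unit circle satisfy $|h_n|\le n\|y_n\|$.

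Multiply $h$ by a polynomial, of degree $n_0$ say, that cancels its other poles in $1\le|\zeta|\le2e^{s_0}$ and does not vanish at $\zeta_0$. The coefficients of the product are asymptotic to a nonzero multiple of $\zeta_0^{-n}$. Therefore every block of $n_0+1$ consecutive large integers contains an $n$ with
$$n\|y_n\|\ge ce^{-s_0n}.$$
Call such $n$ *good*.

For good $n$, the inequality $\|y_n\|^2\le\|y_n\|_{-2}\|y_n\|_2$ yields a real $\psi$ with $\|\psi\|_2=1$ and
$$|(\psi,y_n)|\ge cn^{-2}e^{-(s_0+\eta)n}.$$
For $0<\lambda\le1$, Taylor's formula in the strip $|\operatorname{Im}\varphi|\le s_0-\eta$ shows that the $n$-th Fourier coefficient of $F(\lambda(\psi,y(\varphi)))$ is
$$c_n=\lambda F'(0)(\psi,y_n)+O\big(\lambda^2e^{-(s_0-\eta)n}\big).$$
With $\lambda=e^{-3\eta n}$, we obtain, for large good $n$,
$$|c_n|\ge e^{-(\kappa+6\eta)n}.\tag{13}$$

**The model.** Let $\mu_0$ be the law of $u(\varphi)$ for uniform $\varphi$. Let $\chi$ be smooth with values in $[0,1]$, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Let $\nu_t$ be the law of $S_t^mu(\varphi)$ when $\varphi$ has density
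$$\frac{1+\chi(n^3t)\cos(n\varphi-\alpha)}{2\pi}.$$
The resulting $f$ is realizable and has exact initial values. By (1),
$$\mathcal Pf=\frac{n^3\chi'(n^3t)}{2\pi}\int_0^{2\pi}e^{(\theta,S_t^mu(\varphi))}\cos(n\varphi-\alpha)\,d\varphi ,$$
which vanishes for $t\ge n^{-3}$.

For $|\operatorname{Im}\varphi|\le\log n$, we have $\|u(\varphi)\|_1\le Cn$. Moreover,
$$\|e^{t\partial_x^2}P_m(vw)'\|_1\le Ct^{-1/2}\|v\|_1\|w\|_1 .$$
Picard iteration on $[0,n^{-3}]$ therefore contracts with factor $O(n^{-1/2})$. It extends $S_t^mu(\varphi)$ holomorphically to this strip, with $H^1$ norm at most $Cn$, uniformly in $m$.

On $Q_m$ we have $|(\theta,v)|\le r_1\sum_k|v_k|\le C\|v\|_1$. Shifting the contours to $\operatorname{Im}\varphi=\pm\log n$ gives
$$J_m(f)\le n^3e^{Cn}n^{-n}.$$
For small $\epsilon$, choose the first good $n\ge(1+\eta)\ell(\epsilon)$. Then $J_m(f)\le\epsilon$, $n^{-3}\le t_0$ and $n\le(1+2\eta)\ell(\epsilon)$.

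**Its error.** Let $\tilde\mu_0$ be the law of $u(\varphi)$ under the density $(1+\cos(n\varphi-\alpha))/2\pi$. Then $\nu_{t_0}$ is the Galerkin evolution of $\tilde\mu_0$. For a suitable $\alpha$, the expectations of $F(\lambda(\psi,S_{t_0}u))$ under $\tilde\mu_0$ and $\mu_0$ differ by $|c_n|$. By (12) and (13),
$$\operatorname{Err}(f)\ge e^{-(\kappa+6\eta)(1+2\eta)\ell(\epsilon)}-Cm^{-1/2}.$$
Taking $\eta$ small proves the lower bound in (2), and with it Thm. 3.3. ∎

### C.4 Proof of Corollary 4.1

If the moment equations hold up to order $n$, then $\mathcal R(p)=0$ by (10). Eq. (11) with $M=m$ gives the upper bound.

For the lower bound, take the first good $n'>n$ and the corresponding laws $\mu_0$ and $\tilde\mu_0$ from App. C.3. A polynomial of degree at most $n$ restricts on the ellipse to a trigonometric polynomial of degree less than $n'$. So the two laws have the same moments up to order $n$.

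The Galerkin evolution of $\tilde\mu_0$ therefore satisfies the moment equations for $\mu_0$ up to that order. By (12) and (13), its error is at least $e^{-(\kappa+6\eta)(n+n_0+1)}-Cm^{-1/2}$. Taking $\eta$ small finishes the proof. ∎
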